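# Optimal Reuse of Samples in Bandits with a Stream of Best-Arm Questions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cheapest way to complete a given offline data set for one best-arm question is known. Often, however, the offline data is what the same experimenter collected for earlier questions. We study a learner that receives best-arm questions about one bandit, answers each before seeing the next, and keeps all its samples. We compare it with a learner that is told all the questions in advance. For Gaussian linear bandits with $n\ge 4d$ arms in dimension $d$, we show that the optimal competitive ratio is $\Theta(\min\{\sqrt d,\log n\})$, with no dependence on the number of questions. Completing the data optimally for each question in turn can lose a factor $d/2$. For treatments compared with a shared control in an exponential family, we achieve the ratio $e/(e-1)$ and show that no smaller constant holds for all such families.

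## 1 Introduction

An experimental system is rarely used only once. A testing platform compares many versions of one product, a simulation model serves a succession of design decisions, and a platform trial compares new treatments with a common control. Samples drawn for one question are free for every later one, but the later questions are unknown when those samples are chosen.

Agrawal, Juneja, Shanmugam and Suggala [1] solved one step of this process. In their formulation of best-arm identification (BAI), samples already held enter the change-of-measure constraints as an additive offset. The optimal online allocation is then the cheapest *top-up* that satisfies the constraints, and it is characterized by comparing a sum of ratios of divergences with 1. Their offline data is given, and there is a single question.

We consider the problem that arises when today's samples are tomorrow's offline data. *How many more samples does a learner need because it sees the questions one at a time?* The issue is recognized for platform trials, where the optimal allocation depends on when later arms enter [2]. We know of no competitive guarantee for it in the BAI literature.

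**Contributions:** We determine the answer in two models.

For linear bandits, let $\rho=\min\{\sqrt d,\,1+\log n\}$. We give an $O(\rho)$-competitive algorithm, with a sample bound that holds at every confidence level and also for adaptively chosen questions (Theorem 3.2). We prove a matching lower bound in which every question compares just two arms (Theorem 2.2). For two-level factorial experiments, where the arms are $\{\pm1\}^d$, the optimal ratio is $\Theta(\sqrt d)$.

For a shared control, we show that $e/(e-1)$ is the best ratio that holds across single-parameter exponential families (Theorem 4.1).

Both algorithms address a repeated form of the top-up problem of [1]. The first creates its own offline data, a D-optimal reserve, and tops it up as evenly as the constraints allow. The second replaces the 1 in the optimality condition of [1] by a price $s\in(0,1]$ and averages over $s$. Both lower bounds apply a change-of-measure constraint in which the learner's own history plays the role of offline data.

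**Related work:**

*A single question.* Optimal fixed-confidence BAI was developed in [3, 4] and extended to linear models in [5, 6, 7]. Offline data is treated in [1] and, for regret in linear bandits, in [8]. In these works the task is known before the learner samples.

*Several questions.* Multi-task pure exploration [9] shares a representation among tasks that are all given at the start. Hong and Nelson [10] give statistically valid selection procedures for systems revealed sequentially. Bofill Roig et al. [2] optimize a platform trial with two treatments and a planned entry time.

*Online covering.* If the bandit parameter were known, our allocation problem would be an online covering program. The known ratio is $O(\log n)$, for linear [11] and semidefinite [12, 13] constraints, and one of our two top-up rules is the multiplicative update of those papers. For factorial experiments this bound is of order $d$. We obtain $\sqrt d$, without knowing the parameter. Square roots of the universe size occur in universal set cover [14], which resembles the case of diagonal information matrices. Our $\sqrt d$ rule uses two standard tools, the log-determinant divergence [15] and projection onto all past constraints [16]. The density used in Section 4 comes from randomized ski rental [17, 18].

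## 2 Problem setting and lower bound

**Distributional assumption:** The arms form a known set $\mathcal X\subset\mathbb R^d$ of size $n$ that spans $\mathbb R^d$. Pulling $x$ returns $x^\top\theta$ plus independent standard Gaussian noise, where $\theta\in\mathbb R^d$ is unknown. An *allocation* is a vector $w\in\mathbb R_+^{\mathcal X}$. We write
$$|w|=\sum_x w_x,\qquad A(w)=\sum_x w_x\,xx^\top,\qquad \|v\|_M^2=v^\top Mv .$$
Logarithms are natural.

**Setup and objective:** A *question* is a finite set $Z\subset\mathbb R^d$ with at least two items. Its answer is the maximizer of $z^\top\theta$ over $Z$, which we assume is unique. Taking $Z\subseteq\mathcal X$ gives BAI on a subset of the arms.

Questions $Z_1,Z_2,\dots$ have answers $z_1^*,z_2^*,\dots$. The learner sees $Z_{t+1}$ only after answering $Z_t$, and does not know how many questions will come. Let $\tau_m$ be the total number of samples drawn when the $m$-th answer is given.

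*$\delta$-correct algorithm:* Let $\delta\in(0,0.4)$. An algorithm is $\delta$-correct if, for every $\theta$ and every finite sequence of questions with unique answers, it answers all of them almost surely, and the probability that any answer is wrong is at most $\delta$. We put $L_\delta=\log\frac1{2.4\delta}$.

### 2.1 Lower bound

Let $\mathrm{Alt}_t$ be the set of $\lambda$ such that $(z-z_t^*)^\top\lambda\ge0$ for some $z\in Z_t\setminus\{z_t^*\}$. Define the problem **P1**:
$$T_m^*=\min\Big\{|w| \;:\; \tfrac12\|\theta-\lambda\|^2_{A(w)}\ge1\quad\forall\lambda\in \mathrm{Alt}_t,\ \forall t\le m\Big\}.$$
The minimum is attained and lies in $(0,\infty)$. The next lemma has the same form as the offset constraint of [1].

**Lemma 2.1.** *For a $\delta$-correct algorithm with $\mathbb E[\tau_t]<\infty$, let $N^o$ be the vector of expected pulls made before question $t$, and $N$ the vector of expected pulls made during it. Then*
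$$\tfrac12\|\theta-\lambda\|^2_{A(N^o+N)}\ge L_\delta\qquad\forall\lambda\in\mathrm{Alt}_t .$$

It follows that $\mathbb E[\tau_m]\ge T_m^*L_\delta$, even if all questions are announced at the start. In that case they form a single pure exploration problem, for which this bound is the usual asymptotically optimal benchmark (see [7] for matching algorithms on bounded parameter sets).

We therefore define the *competitive ratio* of a family of $\delta$-correct algorithms as
$$\sup_{\theta,\ m,\ Z_1,\dots,Z_m}\ \limsup_{\delta\to0}\ \frac{\mathbb E[\tau_m]}{T_m^*\log(1/\delta)} .$$

**Theorem 2.2.** *Let $n\ge4d$. There are a set of at most $n$ arms, a parameter $\theta$, an integer $m$, and finitely many sequences of $m$ questions, each comparing two arms, such that every $\delta$-correct algorithm satisfies*
$$\mathbb E[\tau_m]\ \ge\ \frac{\rho}{15}\,T_m^*L_\delta$$
*on one of these sequences. For $\mathcal X=\{\pm1\}^d$, the same holds with two-item questions and with $\sqrt d/6$ in place of $\rho/15$.*

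Since there are finitely many sequences, these factors are lower bounds on the competitive ratio. Both results are proved in Appendix A.

### 2.2 Properties of the lower bound

*The cheapest top-up is not enough.* Let $d$ be a power of two. Take as arms the vectors $\sqrt2e_i$ and the rows of a $d\times d$ Hadamard matrix. Let $\theta$ be the all-ones vector and $Z_t=\{e_t,-e_t\}$.

Question $t$ requires $A(w)_{tt}\ge2$. A unit of weight on $\sqrt2e_t$ settles it, whereas a unit on a Hadamard row adds only 1 to this entry. So the cheapest top-up is always one unit on $\sqrt2e_t$, and $d$ questions cost $d$. Yet weight $2/d$ on each Hadamard row gives $A(w)=2I$, so $T_d^*\le2$. The myopic rule loses a factor $d/2$ on an arm set with $\rho=O(\log d)$.

*Intuitive picture.* Suppose the learner knew that $T_m^*=1$ and first spent $a$ units on a design covering all directions. The proof of Lemma 3.1 below shows that, up to a constant factor in the constraints, at most $d/a$ well-chosen top-ups of unit cost are ever needed. Minimizing $a+d/a$ gives the order $\sqrt d$.

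## 3 The algorithm

Let $\pi$ maximize $\det A(\pi)$ over probability vectors. By the Kiefer–Wolfowitz theorem [19],
$$x^\top A(\pi)^{-1}x\le d\qquad\forall x\in\mathcal X. \tag{1}$$
The algorithm runs in epochs $r=1,2,\dots$, each of which may span many questions. Epoch $r$ has scale and threshold
$$B_r=2^rd^3,\qquad \beta_r=4\log(4^r/\delta)+2d\log(11\rho).$$
At any time, $W=\sum_i x_ix_i^\top$ is the Gram matrix of all samples so far, and $\hat\theta$ is their least-squares estimate.

**Stopping rule:** Let $\mathcal E=\{\lambda:\|\lambda-\hat\theta\|_W^2\le\beta_r\}$. Call $z\in Z_t$ *plausible* if it maximizes $z^\top\lambda$ over $Z_t$ for some $\lambda\in\mathcal E$. When only one item is plausible, it is the answer. This is a generalized likelihood ratio test on the pooled data.

**Sampling rule:** Otherwise, choose plausible $z,z'$ that maximize $\|z-z'\|_{W^{-1}}$, and form the *request*
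$$v=\frac{\sqrt{B_r}}2\,\frac{W^{-1}(z-z')}{\|z-z'\|_{W^{-1}}}. \tag{2}$$
The request goes to a *top-up rule*. Such a rule holds an allocation $w$, initially $w_0$. On receiving $v\neq0$ with $\|v\|^2_{A(w)}\le\frac14$, it either increases $w$ or gives up.

*Rule A, used when $\rho=\sqrt d$.* Start from the reserve $w_0=\sqrt d\,\pi$ and put $R=A(w_0)$. After requests $v_1,\dots,v_j$, solve the problem **P2**:
$$\begin{aligned}\min_{p\ge0}\quad&\Phi(p):=\operatorname{tr}\big(R^{-1}A(p)\big)-\log\det\big(I+R^{-1}A(p)\big)\\ \text{s.t.}\quad&|p|\le1,\qquad \|v_i\|^2_{R+A(p)}\ge1\quad\forall i\le j .\end{aligned}$$
Give up if it is infeasible. Otherwise add a minimizer $p_j$ to $w$. This is a top-up program with offline data $R$. Its objective favors top-ups that spread their information over many directions.

*Rule B, used otherwise.* Keep $w=\pi+q$, with $q_x=1/n$ initially. On request $v$, let $g_x=(v^\top x)^2$ and $q'_x=q_xe^{\xi g_x}$, where $\xi>0$ is chosen so that $\sum_xg_xq_x'=1$. Give up if $|q'|>2\rho$. Otherwise replace $q$ by $q'$.

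**Rounding:** To *buy* an allocation $p$ in epoch $r$, take a basic optimal solution $p'$ of the linear program $\min\{|p'|:p'\ge0,\ A(p')=A(p)\}$, and pull each arm $x$ exactly $\lceil B_rp'_x\rceil$ times. At most $d^2$ entries of $p'$ are nonzero. The purchase therefore takes at most $B_r|p|+d^2$ samples and adds at least $B_rA(p)$ to $W$.

> **Algorithm 1: Reserve and Top-Up**
>
> **Initialization.** Set $r=1$, start the top-up rule, and buy $w_0$.
>
> **For** each question $Z_t$:
> 1. If only one item is plausible, output it and move to the next question.
> 2. Otherwise send the request (2) to the rule.
> 3. If the rule increases $w$, buy the increment. If it gives up, increase $r$ by one, restart the rule with no past requests, and buy $w_0$.
> 4. Return to step 1.

At every test $W\succeq B_rA(w)$. Since $\|v\|_W^2=B_r/4$, each request satisfies $\|v\|^2_{A(w)}\le\frac14$, as the rule requires.

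**Computational cost:** Testing whether an item is plausible is a convex feasibility problem. Rule A solves a convex program in $n$ variables, and Rule B solves a scalar equation.

### 3.1 Theoretical guarantees

Call a set of requests *affordable* if a single allocation $p$ with $|p|\le1$ satisfies $\|v\|^2_{A(p)}\ge1$ for all of them. The following deterministic lemma is proved in Appendix B.

**Lemma 3.1.** *For every sequence of requests, the top-up rule has these properties.*

*(i) $w_0\ge\pi$, and $|w|\le3\rho$ at all times.*

*(ii) It increases $w$ at most $2d\rho$ times.*

*(iii) It gives up only if the requests received so far are not affordable.*

**Theorem 3.2.** *Algorithm 1 is $\delta$-correct. There is an absolute constant $C$ such that, for every $\mathcal X$, $\theta$, sequence of questions and $m$,*
$$\mathbb E[\tau_m]\le C\rho\Big[T_m^*\Big(\log\frac1\delta+d\log(2\rho)+\log(1+T_m^*)\Big)+d^3\Big].$$
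*If each question may depend on all earlier observations, then with probability at least $1-\delta$ every answer is correct and the same expression bounds $\tau_m$ for all $m$ simultaneously.*

The proof is in Appendix C. Together with Theorem 2.2, it gives our main result.

**Corollary 3.3.** *For $n\ge4d$, the optimal competitive ratio, in the worst case over sets of at most $n$ arms in $\mathbb R^d$, is $\Theta(\min\{\sqrt d,\log n\})$.*

**Discussion.** The bound depends on the questions only through $T_m^*$. In particular, there is no union bound over questions or items. The algorithm never estimates the solution of **P1**. Instead, every failure to stop identifies a direction in which that unknown solution must carry information (Lemma C.2). This is why no continuity argument, and no lower bound on the optimal weights, is needed.

## 4 A shared control

Now let the rewards come from a known single-parameter exponential family (SPEF), indexed by its mean in an open interval $\mathcal I$. Arm 0 is a control. At stage $t$ a new arm $t$ arrives, with $\mu_t\ne\mu_0$, and the learner must say which of the two means is larger. It may pull any arm that has arrived. Put
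$$S_t(u,N)=\inf_x\{u\,\mathrm{KL}(\mu_0,x)+N\,\mathrm{KL}(\mu_t,x)\}.$$
The analogue of **P1** is
$$T_m^*=\min\Big\{u+\sum_{t\le m}N_t\;:\;u,N_t\ge0,\ S_t(u,N_t)\ge1\ \ \forall t\le m\Big\}.$$
Correctness and the competitive ratio are defined as before.

Let $f_t(u)$ solve $S_t(u,f_t(u))=1$, and let $x_t(u)$ attain the corresponding infimum. For $s\in(0,1]$, let $u_m(s)$ be the root $u$ of
$$\sum_{t\le m}\frac{\mathrm{KL}(\mu_0,x_t(u))}{\mathrm{KL}(\mu_t,x_t(u))}=s. \tag{3}$$
At $s=1$ this is the optimality condition of [4], which [1] extends to offline data. A smaller $s$ discounts control samples, which may serve again. At stage $m$, our planned total allocation to the control and allocation to the new arm are
$$U_m=\int_0^1u_m(s)\,\frac{e^s}{e-1}\,ds,\qquad N_m=f_m(U_m). \tag{4}$$

**Theorem 4.1.** *(a) In every SPEF, there is a family of $\delta$-correct algorithms with competitive ratio at most $e/(e-1)$.*

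*(b) For every $\varepsilon>0$, there is an SPEF supported on four points in which every family of $\delta$-correct algorithms has competitive ratio at least $e/(e-1)-\varepsilon$.*

The algorithm in (a) evaluates (4) at pilot estimates. Appendix D describes it and proves both parts.

## 5 Discussions

Not knowing future questions costs a factor of order $\min\{\sqrt d,\log n\}$ in the worst linear bandit, and at most $e/(e-1)$ with a shared control. In both models the learner deliberately collects more than the current question needs.

We have not optimized the constant $C$ or the lower-order terms in Theorem 3.2, and we report no experiments. Our optimality statements are worst-case over arm sets and over families. A particular arm set, or a particular family such as the Gaussian in Section 4, may admit a smaller ratio. We also assume throughout that the means do not drift between questions.

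## Appendix A. Proofs for Section 2

We use the following consequence of [3, Lemma 1]. Suppose an event determined by an almost surely finite stopping time $\tau$ has probability at least $1-\delta$ under bandit $\nu$ and at most $\delta$ under bandit $\nu'$. Then
$$\sum_x\mathbb E_\nu[\text{pulls of }x\text{ up to }\tau]\ \mathrm{KL}(\nu_x,\nu'_x)\ge L_\delta. \tag{5}$$

*Proof of Lemma 2.1.* Let $\lambda$ give unique answers to $Z_1,\dots,Z_t$, with the last different from $z_t^*$. Apply (5) at $\tau_t$ to the event that the $t$-th output is $z_t^*$. The divergence of arm $x$ is $(x^\top(\theta-\lambda))^2/2$, which gives the claim for this $\lambda$. Such $\lambda$ are dense in $\mathrm{Alt}_t$, and the inequality extends by continuity. ∎

*Proof of Theorem 2.2.* **Construction.** Let $k$ be the largest power of two with $k^2\le d$ and $4^k\le n$. Since $n\ge4$, we have $k>\frac12\min\{\sqrt d,\log_4n\}\ge\rho/5$.

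Label $k^2$ of the coordinates by pairs $(j,c)$, with block $j\in\{1,\dots,k\}$ and position $c\in\{0,\dots,k-1\}$. For $\sigma\in\{0,1\}^k$, let $c_j(\sigma)$ be the integer with binary digits $\sigma_1\cdots\sigma_j$, reduced modulo $k$. Let $H$ be a $k\times k$ Hadamard matrix. The arms are the $2d$ vectors $\pm e_i$, together with
$$x_{\sigma,l}=\sum_{j=1}^kH_{lj}\,e_{(j,c_j(\sigma))},\qquad \sigma\in\{0,1\}^k,\quad 1\le l\le k .$$
There are at most $2d+k2^k\le n/2+4^k/2\le n$ of them.

Let $\theta$ be the all-ones vector and $m=k$. The sequence indexed by $\sigma$ has $Z_j=\{\pm e_{(j,c_j(\sigma))}\}$.

**The benchmark.** Put weight $2/k$ on each $x_{\sigma,l}$, $l\le k$. The columns of $H$ are orthogonal, so $A(w)=2\sum_je_{(j,c_j(\sigma))}e_{(j,c_j(\sigma))}^\top$. Every $\lambda\in\mathrm{Alt}_j$ differs from $\theta$ by at least 1 in coordinate $(j,c_j(\sigma))$. Hence $T_k^*\le2$.

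**The learner.** Put $a_x(j,c)=x_{(j,c)}^2$. Every arm satisfies
$$\sum_ca_x(j,c)\le1\qquad\forall j. \tag{6}$$
Let $N_{t,x}(\sigma)$ be the expected number of pulls of $x$ during question $t$. We may assume it is finite. It depends only on $\sigma_1,\dots,\sigma_t$. Lemma 2.1 with $\lambda=\theta-e_{(j,c_j(\sigma))}$ gives
$$\sum_{t\le j}\sum_xN_{t,x}(\sigma)\,a_x(j,c_j(\sigma))\ge2L_\delta\qquad\forall j\le k. \tag{7}$$

Draw $\sigma$ uniformly and let $t\le j$. Given the first $t$ bits, the integer $\sigma_1\cdots\sigma_j$ is uniform on $2^{j-t}$ consecutive values. As $k$ is a power of two, $c_j(\sigma)$ takes any given value with conditional probability at most $\max\{2^{t-j},1/k\}$. By (6),
$$\sum_{j=t}^k\mathbb E\big[a_x(j,c_j(\sigma))\mid\sigma_1,\dots,\sigma_t\big]\le\sum_{j=t}^k\Big(2^{t-j}+\frac1k\Big)\le3 .$$
Summing (7) over $j$ and averaging over $\sigma$ gives $2kL_\delta\le3\,\mathbb E_\sigma\sum_{t,x}N_{t,x}(\sigma)$. So some $\sigma$ has
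$$\mathbb E[\tau_k]\ge\tfrac{2k}3L_\delta\ge\tfrac k3T_k^*L_\delta\ge\tfrac{\rho}{15}T_k^*L_\delta .$$

**The cube.** Now let $k$ be the largest power of two with $k^2\le d$. Index the rows of $H$ by $c$, and let $h_{j,c}\in\mathbb R^d$ equal row $c$ on block $j$ and zero elsewhere. Take $\theta=\frac1k\sum_{j,c}h_{j,c}$, so that $h_{j,c}^\top\theta=1$. Let $Z_j=\{\pm h_{j,c_j(\sigma)}\}$.

Spread mass 2 uniformly over the vertices that agree with $\pm h_{j,c_j(\sigma)}$ on each block $j$. This gives $A(w)\succeq2\sum_jh_{j,c_j(\sigma)}h_{j,c_j(\sigma)}^\top$, so $T_k^*\le2$. With $a_x(j,c)=(x^\top h_{j,c}/k)^2$, Parseval's identity gives (6), and $\lambda=\theta-h_{j,c_j(\sigma)}/k$ gives (7). The same averaging yields the factor $k/3\ge\sqrt d/6$. ∎

## Appendix B. Properties of the top-up rules

*Proof of Lemma 3.1.* **Rule A.** An allocation that makes the requests affordable is feasible for **P2**. This proves (iii).

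If $\gamma_1,\dots,\gamma_d\ge0$ are the eigenvalues of $R^{-1}A(p)$, then $\Phi(p)=\sum_i(\gamma_i-\log(1+\gamma_i))$. So for $|p|\le1$, (1) gives
$$0\le\Phi(p)\le\sum_xp_x\,x^\top R^{-1}x\le\sqrt d. \tag{8}$$
In particular, $p_0=0$ solves **P2** before any request has arrived.

Put $V_j=R+A(p_j)$, and consider the $j$-th increase. The feasible sets are convex and nested, so optimality of $p_{j-1}$ gives $\nabla\Phi(p_{j-1})^\top(p_j-p_{j-1})\ge0$. Subtracting this term,
$$\begin{aligned}\Phi(p_j)-\Phi(p_{j-1})&\ge\operatorname{tr}(V_{j-1}^{-1}V_j)-d-\log\det(V_{j-1}^{-1}V_j)\\&=\sum_i(\kappa_i-1-\log\kappa_i),\end{aligned}$$
where the $\kappa_i>0$ are the eigenvalues of $V_{j-1}^{-1}V_j$. Every summand is nonnegative.

When $v_j$ arrives, $V_{j-1}\preceq A(w)$. Hence $\|v_j\|^2_{V_{j-1}}\le\frac14$, while $\|v_j\|^2_{V_j}\ge1$. So some $\kappa_i$ is at least 4, and $\Phi$ rises by at least $3-\log4>1$.

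By (8), there are at most $\sqrt d$ increases. Each has mass at most 1, so $|w|\le2\sqrt d$. This proves (i) and (ii).

**Rule B.** Here $\rho=1+\log n$, and (i) holds because $|w|\le1+2\rho$. The step $\xi$ exists because $\sum_xg_xq_x\le\frac14$, and $g\ne0$ since $\mathcal X$ spans $\mathbb R^d$.

An increase enlarges $A(q)$ and multiplies $\|v\|^2_{A(q)}$ by at least 4. It therefore multiplies $\det A(q)$ by at least 4. Since $q_x\le2\rho$, the matrix $A(q)$ is at most $2\rho n$ times its initial value. The number of increases is thus at most $d\log(2\rho n)/\log4\le2d\rho$, which is (ii).

For (iii), let $\Xi$ be the sum of all steps $\xi$, including the current one. During a step, the derivative of $\sum_xq_xe^{\xi g_x}$ in $\xi$ is at most 1. Hence $|q'|\le1+\Xi$. If $p$ makes the requests affordable, then $\sum_xp_xg_x\ge1$ for each request, and so
$$\Xi\le\sum_xp_x\log(nq_x')\le\log(n|q'|).$$
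It follows that $|q'|\le\rho+\log|q'|\le\rho+|q'|/2$. Thus $|q'|\le2\rho$, and the rule does not give up. ∎

## Appendix C. Correctness and sample complexity of Algorithm 1

By Lemma 3.1, epoch $r$ makes at most $3d\rho$ purchases, of total mass at most $3\rho$. It takes at most $3\rho B_r+3\rho d^3\le5\rho B_r$ samples. Hence, on every sample path,
$$\text{epochs }1,\dots,r\text{ take at most }10\rho B_r\text{ samples in total.} \tag{9}$$

**Lemma C.1.** *Let $F_r$ be the event that $\theta\notin\mathcal E$ at some test in epoch $r$. Then $\mathbb P(F_r)\le4^{-r}\delta$, even for adaptively chosen questions.*

*Proof.* Let $Y=\sum_ix_i\epsilon_i$, where $\epsilon_i$ is the noise in sample $i$. By [20, Theorem 1], for fixed $\Lambda\succ0$ and $\eta\in(0,1)$, with probability at least $1-\eta$ we have at all times
$$\|Y\|^2_{(\Lambda+W)^{-1}}\le2\log\frac1\eta+\log\frac{\det(\Lambda+W)}{\det\Lambda}.$$
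Take $\Lambda=B_rA(\pi)$ and $\eta=4^{-r}\delta$. At a test in epoch $r$, (9) shows that $\Lambda+W=A(w')$ for an allocation with $|w'|\le11\rho B_r$. By the choice of $\pi$, the determinant ratio is at most $(11\rho)^d$. Also $W\succeq\Lambda$, so
$$\|\hat\theta-\theta\|_W^2=\|Y\|^2_{W^{-1}}\le2\|Y\|^2_{(\Lambda+W)^{-1}}\le\beta_r.\qquad∎$$

**Lemma C.2.** *Let $w^*$ solve **P1** for the first $m$ questions. Suppose the request $v$ is issued in epoch $r$ for a question $t\le m$, at a test where $\theta\in\mathcal E$. Then $\|v\|^2_{A(w^*)}\ge B_r/(32\beta_r)$.*

*Proof.* Put $\omega=\|z-z'\|_{W^{-1}}$ and $y=W^{-1}(z-z')/\omega$, so that $(z-z')^\top y=\omega$. By the triangle inequality, some $\tilde z\in\{z,z'\}$ satisfies
$$|(z_t^*-\tilde z)^\top y|\ge\omega/2 .$$
In particular, $\tilde z\ne z_t^*$.

The item $\tilde z$ is a maximizer for some $\tilde\lambda\in\mathcal E$. The item $z_t^*$ is plausible because $\theta\in\mathcal E$, so $\|z_t^*-\tilde z\|_{W^{-1}}\le\omega$. By the Cauchy–Schwarz inequality,
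$$0<(z_t^*-\tilde z)^\top\theta\le(z_t^*-\tilde z)^\top(\theta-\tilde\lambda)\le2\omega\sqrt{\beta_r}.$$
By the last two displays, there is a real $\alpha$ with $|\alpha|\le4\sqrt{\beta_r}$ and $(z_t^*-\tilde z)^\top(\theta+\alpha y)=0$. Then $\theta+\alpha y\in\mathrm{Alt}_t$, and feasibility of $w^*$ gives
$$1\le\tfrac12\alpha^2\|y\|^2_{A(w^*)}\le8\beta_r\|y\|^2_{A(w^*)} .$$
Since $v=\sqrt{B_r}\,y/2$, the claim follows. ∎

*Proof of Theorem 3.2.* Outside $\bigcup_rF_r$, which has probability at most $\delta/3$, the true answer is plausible at every test. Every output is then correct.

Write $T=T_m^*$, and let $r^*$ be the first $r$ with $B_r\ge32\beta_rT$. Since $\beta_{r+1}\le2\beta_r$, this inequality holds for all $r\ge r^*$.

Fix $r\ge r^*$ and suppose $F_r$ does not occur. By Lemma C.2, the allocation $w^*/T$ makes affordable all requests issued in epoch $r$ for the first $m$ questions. By Lemma 3.1(iii), the rule does not give up on any of them. By Lemma 3.1(ii), there are finitely many of them. So the epoch $r_m$ in which the $m$-th answer is given satisfies
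$$\{r_m>r\}\subseteq F_r\qquad\forall r\ge r^*. \tag{10}$$
In particular, $r_m$ is finite almost surely, which completes the proof of $\delta$-correctness. By (9), (10) and Lemma C.1,
$$\mathbb E[\tau_m]\le10\rho\Big(B_{r^*}+\sum_{r\ge r^*}B_{r+1}4^{-r}\Big)\le10\rho\,(B_{r^*}+2d^3).$$

It remains to bound $B_{r^*}$. If $r^*=1$, it equals $2d^3$. Otherwise put $B=B_{r^*-1}$ and $a=4\log(1/\delta)+2d\log(11\rho)$. Minimality of $r^*$ and $4^{r^*-1}\le B^2$ give
$$B<32T(a+8\log B).$$
Using $\log B\le B/(512T)+\log(512T)$, we obtain $B<64Ta+512T\log(512T)$. In both cases,
$$B_{r^*}\le2d^3+128Ta+1024\,T\log(1+512T),$$
which gives the stated bound.

The argument for (10) is pathwise. Outside $\bigcup_rF_r$, it gives $\tau_m\le10\rho B_{r^*}$ for every $m$, with $T$ computed from the questions actually asked. This proves the last claim. ∎

## Appendix D. Proofs for Section 4

Let $b$ be the log-partition function of the family and $\psi$ its convex conjugate. On $\mathcal I$, the function $\psi''$ is smooth and positive, and $\mathrm{KL}(\mu,x)=\psi(\mu)-\psi(x)-\psi'(x)(\mu-x)$. The infimum in $S_t$ is attained at $\bar x=\alpha\mu_0+(1-\alpha)\mu_t$, where $\alpha=u/(u+N)$. Substitution and Taylor's formula give
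$$S_t(u,N)=u\psi(\mu_0)+N\psi(\mu_t)-(u+N)\psi(\bar x), \tag{11}$$
$$S_t(u,N)=(u+N)(\mu_0-\mu_t)^2\int_0^1\min\{y(1-\alpha),\alpha(1-y)\}\,\psi''\big(\mu_t+y(\mu_0-\mu_t)\big)\,dy. \tag{12}$$

### D.1 The allocation for known means

The function $S_t$ is concave and homogeneous of degree one. On the open quadrant, its partial derivatives are $\mathrm{KL}(\mu_0,\bar x)>0$ and $\mathrm{KL}(\mu_t,\bar x)>0$. As $N$ goes from 0 to $\infty$, it increases from 0 to $u\,\mathrm{KL}(\mu_0,\mu_t)$.

Thus $f_t$ is defined for $u>\ell_t:=1/\mathrm{KL}(\mu_0,\mu_t)$, and we set $f_t=\infty$ elsewhere. It is convex and decreasing, it tends to infinity as $u\downarrow\ell_t$, and
$$-f_t'(u)=\frac{\mathrm{KL}(\mu_0,x_t(u))}{\mathrm{KL}(\mu_t,x_t(u))}.$$
As $u$ increases, $x_t(u)$ moves strictly monotonically from $\mu_t$ to $\mu_0$. So this ratio decreases continuously from $\infty$ to 0.

Consequently (3) has a unique root $u_m(s)>\max_{t\le m}\ell_t$. The root is continuous in $s$ and nondecreasing in $m$, and it attains
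$$G_m(s):=\min_{u\ge0}\Big\{su+\sum_{t\le m}f_t(u)\Big\}.$$
The concave function $G_m$ has the continuous supergradient $u_m$, so $G_m'=u_m$. Also $G_m\ge0$, $G_m(1)=T_m^*$ and $G_0=0$. In particular, $u_m$ is integrable on $(0,1]$.

**Lemma D.1.** *The allocation (4) satisfies $U_1\le U_2\le\cdots$, $S_t(U_t,N_t)=1$ for every $t$, and*
$$U_m+\sum_{t\le m}N_t\le\frac e{e-1}\,T_m^* .$$

*Proof.* The first two claims follow from the definitions. Evaluating the objective of $G_{t-1}$ at $u_t(s)$ shows that
$$f_t(u_t(s))\le G_t(s)-G_{t-1}(s).$$
Apply Jensen's inequality to $N_t=f_t(U_t)$ and sum over $t$:
$$U_m+\sum_{t\le m}N_t\le\int_0^1\big(G_m'(s)+G_m(s)\big)\frac{e^s}{e-1}\,ds=\frac{e\,G_m(1)-G_m(0+)}{e-1}\le\frac{e}{e-1}T_m^*.\qquad∎$$

### D.2 Proof of Theorem 4.1(a)

We use a pilot, a test and a fallback, as in batched BAI [21]. Put $L=\log(e/\delta)$, $L'=L+L^{7/8}$ and $\delta_t=\delta/(4t^2)$. Let $c_t>0$ solve $4(1+c_t)e^{-c_t}=\delta_t$. For fixed $t$, we have $c_t=L+O(\log L)$. Each arm has three independent streams of samples, one for each of the steps below.

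1. *Pilot.* When an arm first appears, including the control, estimate its mean from $\lceil\sqrt L\rceil$ samples. At stage $t$, compute $(\tilde U_t,\tilde N_t)$ from (4) at the estimates $\tilde\mu_0,\dots,\tilde\mu_t$. If these are not a valid instance, or if $\tilde U_t+\tilde N_t>L$, go to step 3.

2. *Test.* Take the first $n_0=\lceil L'\tilde U_t\rceil$ test samples of the control, drawing only those not already held. Take $n_t=\lceil L'\tilde N_t\rceil$ test samples of arm $t$. Let $\hat S_t$ be $S_t(n_0,n_t)$ evaluated at their empirical means $\hat\mu_0,\hat\mu_t$. If both means lie in $\mathcal I$ and $\hat S_t\ge c_t$, answer by their order.

3. *Fallback.* If no answer has been given, run two-armed Track-and-Stop at level $\delta_t$ on fresh samples. By [4], it is $\delta_t$-correct and, for fixed distinct means, has expected cost $O(\log(1/\delta_t))$.

**Correctness.** Condition on the pilots, which fixes $n_0$ and $n_t$. The infimum defining $\hat S_t$ equals the infimum over all pairs of means ordered oppositely to the empirical ones [4, Lemma 3]. So if the empirical order is wrong,
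$$\hat S_t\le n_0\mathrm{KL}(\hat\mu_0,\mu_0)+n_t\mathrm{KL}(\hat\mu_t,\mu_t).$$
Set a term to zero if its empirical mean is outside $\mathcal I$. The two terms are independent, and by Chernoff's bound each exceeds $y$ with probability at most $2e^{-y}$. Their sum is therefore stochastically dominated by $\log4$ plus a $\mathrm{Gamma}(2,1)$ variable.

It follows that step 2 errs with probability at most $4(1+c_t)e^{-c_t}=\delta_t$. The total error probability is at most $\sum_t2\delta_t<\delta$.

**Cost.** Fix the means and $m$, and let $\delta\to0$. The pilots cost $O(\sqrt L)$. Call them *good* if all $m+1$ estimates are within $L^{-1/5}$ of the true means. By Chernoff's bound, this fails with probability $O(e^{-cL^{1/10}})$ for some $c>0$. Step 2 never uses more than $O(L^2)$ samples in total, so its expected cost when the pilots are not good is $o(1)$.

By (12), moving the means by at most $L^{-1/5}$ changes $S_t(u,N)$ by a factor $1+O(L^{-1/5})$, uniformly in $u$ and $N$. By homogeneity, $T_m^*$ changes by a factor $1+o(1)$. So for good pilots and large $L$, step 2 is reached at every stage. By Lemma D.1, it uses at most
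$$\Big(\frac e{e-1}+o(1)\Big)T_m^*L$$
samples in total.

For good pilots, $n_0$ and $n_t$ are at least a constant times $L$, because $\tilde U_t\ge1/\mathrm{KL}(\tilde\mu_0,\tilde\mu_t)$ and $\tilde N_t\ge1/\mathrm{KL}(\tilde\mu_t,\tilde\mu_0)$. With probability $1-o(1)$, the test means are then also within $L^{-1/5}$ of the truth. In that case,
$$\hat S_t\ge\big(1-O(L^{-1/5})\big)L'=L+L^{7/8}-O(L^{4/5})\ge c_t .$$
The fallback is therefore used with probability $o(1)$. It runs on fresh samples, so it contributes $o(L)$ in expectation. ∎

### D.3 Proof of Theorem 4.1(b)

**The family.** Fix integers $k\ge2$ and $M\ge1$, and reals $D\ge2k$ and $\gamma>2\log4$. Put $\kappa=(\log4)/\gamma$ and
$$h(y)=-\min\{Dy,\ y+k(1-y),\ D(1-y)\}.$$
This function is convex and piecewise linear, with $h(0)=h(1)=0$ and two kinks $0<y_1<y_2<1$. Consider the SPEF whose base measure gives mass $e^{-\gamma h(y)}$ to each $y\in\{-1,y_1,y_2,2\}$. Its mean interval is $(-1,2)$.

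Its log-partition function $b(\eta)$ exceeds the maximum of $\eta y-\gamma h(y)$ over these four points by between 0 and $\log4$. The conjugate of that maximum is $\gamma h$ on $[-1,2]$. Hence
$$\gamma h-\log4\le\psi\le\gamma h\qquad\text{on }(-1,2).$$
Take $\mu_0=1$ and $\mu_t=0$ for all $t\ge1$. By (11),
$$\big|S_t(u,N)/\gamma-\min\{Du,\ u+kN,\ DN\}\big|\le\kappa(u+N). \tag{13}$$

**The benchmark.** At both $(u,N)=(1,1/D)$ and $(u,N)=(1/D,1/k)$, (13) gives $S_t\ge\gamma(1-2\kappa)$. By homogeneity, for $m\le M$,
$$T_m^*\le\frac{\min\{1,m/k\}+M/D}{\gamma(1-2\kappa)}. \tag{14}$$

**The learner.** Let $a_t$ and $n_t$ be the expected numbers of pulls of the control and of arm $t$ up to $\tau_t$. We may assume they are finite. For $x\in(0,1)$, apply (5) to the alternative that moves $\mu_0$ to $x$ and $\mu_t$ to just above $x$. By continuity, $S_t(a_t,n_t)\ge L_\delta$. By (13),
$$a_t+kn_t\ge\frac{L_\delta}{\gamma(1+\kappa)} .$$
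Also, $\mathbb E[\tau_m]\ge a_m+\sum_{t\le m}n_t$.

Put $q=1-1/k$. Let $J$ take values in $\{1,\dots,M\}$ with $\mathbb P(J\ge t)=q^{t-1}$, so that $\mathbb P(J=t)\ge q^{t-1}/k$. Then
$$\sum_m\mathbb P(J=m)\,\mathbb E[\tau_m]\ge\sum_{t\le M}\frac{q^{t-1}}k(a_t+kn_t)\ge\frac{(1-q^M)L_\delta}{\gamma(1+\kappa)} .$$
On the other hand, $\mathbb E\min\{1,J/k\}\le1-q^k$. Average (14) over $J$ and let $\delta\to0$. The competitive ratio is at least
$$\frac{1-2\kappa}{1+\kappa}\cdot\frac{1-q^M}{1-q^k+M/D}.$$
Let $\gamma$ and $D$ tend to infinity, then $M$, and then $k$. The expression tends to $1/(1-e^{-1})=e/(e-1)$. ∎
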